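\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\LL}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\newcommand{\Mon}{\mathcal M}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Errs}{\mathcal E}
\newcommand{\Pinf}{P_\infty}
\newcommand{\dG}{d^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oapp}{\widetilde O}
\renewcommand{\vec}[1]{\bm{#1}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\jet}{jet}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Div}{div}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
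\algrenewcommand\algorithmicensure{\textbf{Output:}}

\begin{document}

\title{Decoding Hermitian and Long Algebraic Geometry Codes from Random Errors Close to Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic decoder which corrects random errors in long algebraic geometry codes up to nearly the full designed distance $\dG$, in every characteristic.
Let $\eps>0$ be small, the length $n$ large and the genus at most $e^{-3/\eps}n$.
Then $\dG-\eps n$ errors in arbitrary positions are corrected with exponentially small failure probability, provided that the error values are independent and uniform.
The time is polynomial in $n$ and the field size.
For codes from the Garcia--Stichtenoth tower over a large fixed field $\F$, the fraction of errors is $1-R-7/\ln|\F|$ at rate $R$; no code can improve the order of the last term.
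For one-point Hermitian codes and fixed $\eps$ the complexity is $\Oapp(n^{(2+\omega)/3})$, and the error values need only be independent and sufficiently spread out.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} article concerns the number of random errors that can be corrected efficiently in an algebraic geometry (AG) code.
Let the code have length $n$, genus $g$ and designed distance $\dG=n-m$.
The Guruswami--Sudan algorithm \cite{GS99} reaches the Johnson radius $n-\sqrt{nm}$.
For one-point Hermitian codes, Nielsen and Beelen \cite{NB15} realised it in $\Oapp(n^{(2+\omega)/3})$ field operations for fixed parameters; see \cite{BN23} for general curves.
As usual, $\omega$ is an exponent for matrix multiplication, and $\Oapp$ hides logarithmic factors.
They obtained the same complexity for Power decoding \cite{SSB10}, which is aimed at random errors and returns at most one codeword, and they left its failure probability open.
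Later versions of Power decoding approach the Johnson radius in simulations \cite{Ros18,PRS21}.
Over a large field, however, the sent codeword usually remains the closest one until there are almost $\dG$ random errors \cite{RU10}.

For Reed--Solomon codes over prime fields this gap was recently closed, even for worst-case errors, by Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ26} and by Jeronimo \cite{Jer26}; see also \cite{HKS26}.
They interpolate a differential equation for the message and then solve it.
The second step relies on the characteristic $p$ being large: in general, even the equation $f'=0$ is satisfied by every $p$th power.
Hermitian codes have $p\le n^{1/3}$, and for codes over a fixed field $p$ is constant.
Efficient decoding close to capacity is known for specially designed codes from curves, such as subcodes of folded codes \cite{GX22}, iterated $(U\mid U+V)$ constructions \cite{MT17}, and one-point codes with specially chosen curves and evaluation points \cite{XYZ26}.
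These results do not cover Hermitian codes or the usual codes from optimal towers.

We give a decoder for every sufficiently long AG code over a finite field $\F$ whose genus is at most $e^{-3/\eps}n$, where $\eps$ is small.
It corrects $\dG-\eps n$ errors in arbitrary positions, with exponentially small failure probability, if the error values are independent and uniform in $\F^*$ (Theorem~\ref{thm:general}).
Its time is polynomial in $n$ and $|\F|$, with an exponent that does not depend on $\eps$.
The condition on the genus is optimal except for the constant $3$.
In particular, long codes from the Garcia--Stichtenoth tower over a large fixed field can be decoded from a fraction $1-R-7/\ln|\F|$ of such errors (Corollary~\ref{cor:tower}).

For long one-point Hermitian codes and fixed $\eps$, the decoder has the same complexity $\Oapp(n^{(2+\omega)/3})$ as those of \cite{NB15} (Theorem~\ref{thm:hermitian}).
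In this case the error values may follow any independent distributions whose point probabilities are below a small constant.
Errors with fixed, arbitrary values are also allowed, and each of them counts as three random errors.

We use the interpolation conditions of \cite{BCPZZ26}, but we never solve a differential equation.
The decoder looks only at the \emph{dimension} of the space of interpolation polynomials.
It changes one received symbol at a time, and it keeps the position if the dimension drops.
The Riemann--Roch theorem shows that the dimension can be made to drop at more than $m$ positions, and a probabilistic argument shows that random errors avoid these positions.
Classical methods then recover the message.

The rest of the article is arranged as follows.
Section~\ref{sec:codes} introduces the codes, and Section~\ref{sec:interpolation} the interpolation space.
Section~\ref{sec:positions} describes the selection of positions and proves its deterministic properties.
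The failure probability is bounded in Section~\ref{sec:performance}, and the fast version for Hermitian codes is given in Section~\ref{sec:fast}.
Two technical lemmas are proved in the appendices.

\section{Algebraic Geometry Codes}
\label{sec:codes}

Let $F$ be a function field of genus $g$ with finite full constant field $\F$; we refer to \cite{Sti09} for the basic facts.
Let $P_1,\dots,P_n$ be distinct rational places, and let $G$ be a divisor whose support avoids them, of degree $m$ with $0\le m<n$.
Write $\ev(f)=(f(P_1),\dots,f(P_n))$.
The AG code $\ev(\LL(G))$ has dimension $k\ge m+1-g$ and designed distance $\dG=n-m$.

Fix a rational place $\Pinf$, and let $\ord f$ be the pole order of $f$ at $\Pinf$.
Choose a separating element $x$ with no other pole and with $\ord x\le 2g+1$.
This is possible because $2g$ and $2g+1$ are pole numbers and one of them is prime to the characteristic.
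Put
\[
  B=\Div(dx)+(\ord x+1)\Pinf .
\]
This divisor is effective, and $\deg B=2g-1+\ord x\le 4g$.
Let $D^{(i)}$ be the $i$th Hasse derivative with respect to $x$ \cite{Gol03}.
At a rational place $P\ne\Pinf$ outside the support of $B$, the function $x-x(P)$ is a local parameter, and so $D^{(i)}$ preserves the valuation ring of $P$.
The following bound is proved in Appendix~\ref{app:poles}.

\begin{lemma}
\label{lem:poles}
If $f\in\LL(m\Pinf)$, then $D^{(i)}f\in\LL(m\Pinf+2iB)$ for all $i\ge0$.
\end{lemma}

The \emph{one-point Hermitian codes} have $\F=\F_{q^2}$ and $F=\F(x,y)$, where $y^q+y=x^{q+1}$.
Here $\Pinf$ is the common pole of $x$ and $y$, the $P_i$ are the other $n=q^3$ rational places, and $G=m\Pinf$.
We have $g=q(q-1)/2$, $\ord x=q$, $\ord y=q+1$ and $B=(q^2-1)\Pinf$.

From now on $\eps>0$ is smaller than a suitable absolute constant, and $n$ is larger than a suitable function of $\eps$.
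We develop the decoder for a received word $\vec r\in\F^n$ under the following assumptions.
\begin{itemize}
\item[(A1)] $g\le 2e^{-3/\eps}n$.
\item[(A2)] No $P_i$ equals $\Pinf$ or lies in the support of $B$.
\item[(A3)] The sent message $f\in\LL(m\Pinf)$ satisfies $f(P_i)=r_i$ for at least $m+0.9\,\eps n$ indices $i$.
\end{itemize}
General AG codes are reduced to this case in the proof of Theorem~\ref{thm:general}.
We write $\OO_i$ for the valuation ring of $P_i$, and $T_i=x-x(P_i)$.

\section{Interpolation with Derivatives}
\label{sec:interpolation}

\subsection{Choosing the Parameters}

For a monomial $\mu=Y_0^{c_0}Y_1^{c_1}\cdots$, let $\deg\mu=\sum_i c_i$ and $\wt\mu=\sum_i ic_i$.
Let $\Mon(\ell,W)$ be the set of monomials with $\deg\mu\le\ell$ and $\wt\mu\le W$.
It involves only $Y_0,\dots,Y_W$, and it is closed under taking divisors.
We need a typical monomial in this set to come close to both bounds.

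\begin{lemma}
\label{lem:monomials}
For every integer $b\ge1$ there are integers $\ell,W\ge0$ with $\ell+W\le7b^2$ and $\ell+1\ge b\ln\bigl(b/\ln(162b^4)\bigr)$ such that
\[
  \sum_{\mu\in\Mon(\ell,W)}\bigl((\ell-\deg\mu)+(W-\wt\mu)\bigr)\le 2b\,|\Mon(\ell,W)| .
\]
\end{lemma}

The proof is in Appendix~\ref{app:monomials}.
We apply the lemma with $b=\lceil e^{5/(2\eps)}\rceil$, so that
\begin{equation}
\label{eqn:ell}
  \eps\ell\ge(5/2-o(1))\,b
  \quad\text{and}\quad
  be^{-3/\eps}=o(1)
  \qquad\text{as }\eps\to0 .
\end{equation}
The following objects depend only on $\eps$:
\[
  \Mon=\Mon(\ell,W),\qquad \rho=|\Mon|,\qquad J=6(\rho+1),\qquad \delta=\frac1{4\ell J}.
\]
We assume $\delta n\ge1$.
We also have
\begin{equation}
\label{eqn:field}
  |\F|>\ell+1 .
\end{equation}
Indeed, otherwise $|\F|\le9b^2$, and the Hasse--Weil bound gives $n\le9b^2+1+6bg\le 9b^2+1+n/2$, which is false for large $n$.

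Let $M$ be the least of $1,|\F|,|\F|^2,\dots$ for which $\sigma=\lfloor Mn/J\rfloor$ is at least $2g$.
Then $M\le J|\F|$, and $M=1$ for sufficiently long Hermitian codes.
Since $\sigma-g\ge\sigma/2\ge Mn/(4J)$, we have
\begin{equation}
\label{eqn:sigma}
  \sigma\ge2g
  \quad\text{and}\quad
  \sigma\ge M\ell\delta n+g .
\end{equation}
Finally, put
\[
  m'=m+2g+W,
  \qquad
  \Delta_j=M(\ell m'+8Wg+2bn)+g+j\sigma\quad(0\le j\le J).
\]

\subsection{The Interpolation Space}

For $c\in F$, let
\[
  \jet(c)=\bigl((D^{(0)}c)^M,\dots,(D^{(W)}c)^M\bigr)\in F^{W+1}.
\]
This map is $\F$-linear because $M$ is a power of $|\F|$.
To each monomial we attach the divisor
\[
  G_\mu=M\bigl((\deg\mu)\,m'\Pinf+2(\wt\mu)\,B\bigr).
\]
By Lemma~\ref{lem:poles}, $\mu(\jet(c))\in\LL(G_\mu)$ for all $c\in\LL(m'\Pinf)$.

Let $\Pol$ be the $F$-span of $\Mon$, and $\Pol_i$ its $\OO_i$-span.
For $z\in\F$ and new variables $Z=(Z_0,\dots,Z_W)$, put
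\[
  S_{i,z}(Z)=\bigl(z+T_i^MZ_0,\ Z_0+T_i^MZ_1,\ \dots,\ Z_{W-1}+T_i^MZ_W\bigr).
\]
Any $c\in\OO_i$ can be written as $c=c(P_i)+T_i\tilde c$ with $\tilde c\in\OO_i$.
The product rule then gives
\begin{equation}
\label{eqn:jet}
  \jet(c)=S_{i,c(P_i)}(\jet(\tilde c)),\qquad \jet(\tilde c)\in\OO_i^{W+1}.
\end{equation}

\begin{definition}
Let $\Pol_i(z)$ be the $\OO_i$-module of those $Q\in\Pol_i$ for which $Q(S_{i,z}(Z))\in T_i^{M\ell}\OO_i[Z]$.
For an integer $\Delta$ and any $\vec w\in\F^n$, let
\[
  V_\Delta(\vec w)=\Bigl\{Q=\sum_{\mu\in\Mon}a_\mu\mu \ \Bigm|\ a_\mu\in\LL(\Delta\Pinf-G_\mu)\text{ for all }\mu,\ \ Q\in\Pol_i(w_i)\text{ for all }i\Bigr\}.
\]
\end{definition}

Note that $T_i^{M\ell}\Pol_i\subseteq\Pol_i(z)$.
The dimension of $V_\Delta(\vec w)$ is always taken over $\F$.

\begin{lemma}
\label{lem:local}
$\dim_\F \Pol_i/\Pol_i(z)\le 2b\rho M$.
\end{lemma}
\begin{IEEEproof}
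The polynomials $\mu(Y_0-z,Y_1,\dots,Y_W)$ with $\mu\in\Mon$ form a basis of $\Pol_i$.
The substitution turns each factor of such a polynomial into $Z_{h-1}+T_i^MZ_h$ for some $h$, where $Z_{-1}=0$.
Choosing the first summand in $a$ of the factors gives a term $T_i^{M(\deg\mu-a)}\nu(Z)$, where $\deg\nu=\deg\mu$ and $\wt\nu=\wt\mu-a$.
Hence $\nu\in\Mon$ and $a\le W-\wt\nu$.

So for every $Q\in\Pol_i$, the coefficient of $\nu(Z)$ in $Q(S_{i,z}(Z))$ has valuation at least $M(\deg\nu-W+\wt\nu)$.
Requiring valuation at least $M\ell$ imposes at most $M(\ell-\deg\nu+W-\wt\nu)$ linear conditions.
Now sum over $\nu$ and apply Lemma~\ref{lem:monomials}.
\end{IEEEproof}

\begin{proposition}
\label{prop:interpolation}
We have $V_{\Delta_0}(\vec r)\ne0$, and every $Q\in V_{\Delta_J}(\vec r)$ satisfies $Q(\jet(f))=0$.
\end{proposition}
\begin{IEEEproof}
Since $\deg G_\mu\le M(\ell m'+8Wg)$, each of the $\rho$ spaces $\LL(\Delta_0\Pinf-G_\mu)$ has dimension greater than $2bMn$.
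By Lemma~\ref{lem:local} there are at most $2b\rho Mn$ conditions, which proves the first claim.

For $Q\in V_{\Delta_J}(\vec r)$, the function $Q(\jet(f))$ lies in $\LL(\Delta_J\Pinf)$.
By \eqref{eqn:jet}, it vanishes to order at least $M\ell$ wherever $f(P_i)=r_i$.
By (A3) it is therefore zero if $\Delta_J<M\ell(m+0.9\,\eps n)$.
As $J\sigma\le Mn$ and $g\le n$, this inequality follows from
\[
  \frac{2g+W}{\eps n}+\frac{8Wg}{\eps\ell n}+\frac{2b+2}{\eps\ell}<0.9 .
\]
We use (A1), \eqref{eqn:ell} and $W\le7b^2$.
The first term is as small as we like when $\eps$ is small and $n$ is large.
The second is $O(be^{-3/\eps})=o(1)$, and the third is at most $0.8+o(1)$.
\end{IEEEproof}

The interpolation spaces have two symmetries.

\begin{lemma}
\label{lem:symmetry}
Let $\vec w\in\F^n$, $c\in\LL(m'\Pinf)$ and $\lambda\in\F^*$.
The map $Q(Y)\mapsto Q(Y-\jet(c))$ is a bijection from $V_\Delta(\vec w)$ to $V_\Delta(\vec w+\ev(c))$.
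The map $Q(Y)\mapsto Q(Y/\lambda)$ is a bijection from $V_\Delta(\vec w)$ to $V_\Delta(\lambda\vec w)$.
\end{lemma}
\begin{IEEEproof}
The coefficient of $\nu$ in $Q(Y-\jet(c))$ is an integer combination of the functions $a_{\nu\nu'}\,\nu'(\jet(c))$.
These lie in $\LL(\Delta\Pinf-G_\nu)$, since $G_{\nu\nu'}=G_\nu+G_{\nu'}$.
By \eqref{eqn:jet},
\[
  S_{i,z+c(P_i)}(Z)-\jet(c)=S_{i,z}(Z-\jet(\tilde c)),
\]
so the first map sends $\Pol_i(z)$ into $\Pol_i(z+c(P_i))$.
Its inverse is given by $-c$.
The second claim follows in the same way from $S_{i,\lambda z}(Z)/\lambda=S_{i,z}(Z/\lambda)$.
\end{IEEEproof}

\begin{remark}
The idea of imposing conditions for all values of the unknown derivatives is due to \cite{BCPZZ26}, as is the use of both a degree bound and a weight bound; see also \cite{Jer26}.
Lemma~\ref{lem:monomials} gives a short way of choosing the two bounds.
The purpose of the $M$th powers is to multiply all degrees by $M$ while the genus stays the same.
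Beelen and Montanucci \cite{BM23} used this device to remove the genus penalty of the Guruswami--Sudan algorithm.
\end{remark}

\section{Selecting Positions}
\label{sec:positions}

\subsection{The Span of the Interpolation Polynomials}

For an $F$-subspace $U\subseteq\Pol$, let
\[
  \kappa_i^U(z)=\dim_\F\ (U\cap\Pol_i)/(U\cap\Pol_i(z)).
\]
This is the number of conditions that the symbol $z$ in position $i$ imposes on $U$.

\begin{lemma}
\label{lem:RR}
Let $U\subseteq\Pol$ have dimension $u$ over $F$.
There is an integer $\chi_U$ such that, for all $\vec w$ and $\Delta$,
\begin{equation}
\label{eqn:RR}
  \dim\bigl(V_\Delta(\vec w)\cap U\bigr)\ \ge\ \chi_U+u\Delta-\sum_{i=1}^n\kappa_i^U(w_i).
\end{equation}
Suppose that $V_{\Delta'}(\vec w)\cap U$ spans $U$.
Then equality holds for $\Delta\ge\Delta'+2g-1$.
For $\Delta\ge\Delta'+2g$, the space $V_\Delta(\vec w)\cap U$ moreover generates the $\OO_i$-module $U\cap\Pol_i(w_i)$ for every $i$.
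\end{lemma}
\begin{IEEEproof}
The definition of $V_\Delta(\vec w)$ prescribes a lattice in $\Pol$ at every place.
Intersecting these lattices with $U$ gives a vector bundle $\mathcal U_\Delta$ of rank $u$, whose space of global sections is $V_\Delta(\vec w)\cap U$.
Its degree is $u\Delta-\sum_i\kappa_i^U(w_i)$ plus a constant that depends on neither $\vec w$ nor $\Delta$.
The Riemann--Roch theorem for vector bundles states that
\[
  \dim H^0(\mathcal U_\Delta)-\dim H^1(\mathcal U_\Delta)=\deg\mathcal U_\Delta+u(1-g).
\]
This gives \eqref{eqn:RR}, with equality when $H^1(\mathcal U_\Delta)=0$.

Under the spanning hypothesis, $\mathcal U_{\Delta'}$ contains a trivial bundle of rank $u$ with torsion quotient.
For any divisor $A$, the space $H^1(\mathcal U_{\Delta'}(A))$ is then a quotient of $H^1(\OO(A))^u$, which is zero if $\deg A\ge2g-1$.
Taking $A=(\Delta-\Delta')\Pinf$ gives the equality.
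Taking $A=(\Delta-\Delta')\Pinf-P_i$ shows that the global sections of $\mathcal U_\Delta$ span its fibre at $P_i$.
By Nakayama's lemma they generate its stalk $U\cap\Pol_i(w_i)$.
\end{IEEEproof}

Let $U_j(\vec w)$ be the $F$-span of $V_{\Delta_j}(\vec w)$, and put
\[
  u_j(\vec w)=\dim_F U_j(\vec w),\qquad
  s_j(\vec w)=\dim V_{\Delta_j}(\vec w)-\dim V_{\Delta_j-1}(\vec w).
\]

\begin{lemma}
\label{lem:stable}
If $\vec w$ and $\vec w'$ differ in at most $\delta n$ positions, then $U_j(\vec w)\subseteq U_{j+1}(\vec w')$ for $0\le j<J$.
\end{lemma}
\begin{IEEEproof}
Let $I$ be the set of these positions.
By \eqref{eqn:sigma} there is a non-zero $h\in\LL(\sigma\Pinf-M\ell\sum_{i\in I}P_i)$.
It satisfies $hV_{\Delta_j}(\vec w)\subseteq V_{\Delta_{j+1}}(\vec w')$.
\end{IEEEproof}

\begin{definition}
An index $j$ with $2\le j\le J-4$ is a \emph{plateau} of $\vec w$ if $s_{j-2}(\vec w)=s_{j+4}(\vec w)$.
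\end{definition}

\begin{lemma}
\label{lem:plateau}
Every $\vec w$ has a plateau.
If $j$ is a plateau of $\vec w$ and $U=U_j(\vec w)$, then $U_{j-2}(\vec w)=U=U_{j+3}(\vec w)$.
Furthermore, every $\vec w'$ that differs from $\vec w$ in at most $\delta n$ positions satisfies $U_j(\vec w')=U$ and
\begin{equation}
\label{eqn:dim}
  \dim V_{\Delta_j}(\vec w')=\chi_U+\Delta_j\dim_FU-\sum_{i=1}^n\kappa_i^U(w'_i).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We omit the argument $\vec w$ where possible.
The quotient $V_{\Delta_j}/V_{\Delta_j-1}$ embeds in the fibre at $\Pinf$ of a bundle of rank $u_j$, so $s_j\le u_j$.
Since $\sigma\ge2g$, the bound \eqref{eqn:RR} for the subspace $U_j$ is an equality at both $\Delta_{j+1}$ and $\Delta_{j+1}-1$.
Hence $u_j\le s_{j+1}$.

The $\rho+2$ integers $s_0\le s_6\le\dots\le s_J$ thus lie between $0$ and $\rho$.
Two consecutive ones are equal, which gives a plateau.
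At a plateau we have $u_{j+3}\le s_{j+4}=s_{j-2}\le u_{j-2}$, so $U_{j-2}=U_{j+3}$.
By Lemma~\ref{lem:stable},
\[
  U=U_{j-2}(\vec w)\subseteq U_{j-1}(\vec w')\subseteq U_j(\vec w')\subseteq U_{j+1}(\vec w)=U .
\]
Now \eqref{eqn:dim} is the case of equality in Lemma~\ref{lem:RR}, with $\Delta'=\Delta_{j-1}$.
\end{IEEEproof}

\subsection{Special Symbols}

\begin{definition}
A symbol $z\in\F$ is \emph{special} for $U$ in position $i$ if $\kappa_i^U(z)<\max_{z'\in\F}\kappa_i^U(z')$.
\end{definition}

The next proposition is the core of the decoder.
It makes no assumption on the error values.

\begin{proposition}
\label{prop:special}
Let $j$ be a plateau of $\vec r$, and let $U=U_j(\vec r)$.
Then there are more than $m$ positions $i$ in which $r_i$ is special for $U$.
\end{proposition}
\begin{IEEEproof}
Let $X$ be the set of these positions, and let $A=m'\Pinf-\sum_{i\in X}P_i$.
Take any $c\in\LL(A)$, and put $\vec r'=\vec r+\ev(c)$.
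For $i\in X$ we have $r'_i=r_i$, while for $i\notin X$ the number $\kappa_i^U(r_i)$ is maximal.
Thus $\kappa_i^U(r'_i)\le\kappa_i^U(r_i)$ for all $i$.
From \eqref{eqn:RR} for $\vec r'$, from \eqref{eqn:dim} for $\vec r$, and from Lemma~\ref{lem:symmetry}, we get
\[
  \dim\bigl(V_{\Delta_j}(\vec r')\cap U\bigr)\ge\dim V_{\Delta_j}(\vec r)=\dim V_{\Delta_j}(\vec r').
\]
Therefore $V_{\Delta_j}(\vec r')\subseteq U$.

By Proposition~\ref{prop:interpolation}, there is a non-zero $Q\in V_{\Delta_j}(\vec r)$, and all elements of $U$ vanish at $\jet(f)$.
We have just seen that $Q(Y-\jet(c))\in U$.
Consequently
\begin{equation}
\label{eqn:vanish}
  Q\bigl(\jet(f)-\jet(c)\bigr)=0\qquad\text{for all }c\in\LL(A).
\end{equation}

Assume that $|X|\le m$, and choose a position $i\notin X$.
Then $\deg(A-(W+1)P_i)\ge2g-1$, so $\LL(A)$ contains functions $c_0,\dots,c_W$ with $c_h\equiv T_i^h \bmod T_i^{W+1}$.
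The matrix with rows $\jet(c_h)$ reduces to the identity at $P_i$, so these rows form a basis of $F^{W+1}$.
It follows that
\[
  Q\Bigl(\jet(f)-\sum_{h=0}^W Z_h\jet(c_h)\Bigr)\in F[Z]
\]
is a non-zero polynomial.
Its degree is at most $\ell<|\F|$, so it cannot vanish on all of $\F^{W+1}$.
This contradicts \eqref{eqn:vanish}.
\end{IEEEproof}

Let $\vec 1_i$ be the $i$th unit vector.
With $j$ and $U$ as in the proposition, \eqref{eqn:dim} gives
\begin{equation}
\label{eqn:test}
  \dim V_{\Delta_j}(\vec r)-\dim V_{\Delta_j}(\vec r+z\vec 1_i)=\kappa_i^U(r_i+z)-\kappa_i^U(r_i).
\end{equation}
Special symbols can therefore be recognised from the ranks of linear systems over $\F$.
This is done in Algorithm~\ref{alg:select}.
By \eqref{eqn:test}, $r_i$ is special in every position $i$ that it returns.

\begin{algorithm}[t]
\caption{Selecting positions}
\label{alg:select}
\begin{algorithmic}[1]
\Require The received word $\vec r$ and a set $\Theta\subseteq\F$ of test values.
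\Ensure A set $X\subseteq\{1,\dots,n\}$.
\State Compute $s_0(\vec r),\dots,s_J(\vec r)$, and let $j$ be the least plateau of $\vec r$.
\State \Return $X=\{\,i\mid \dim V_{\Delta_j}(\vec r+z\vec 1_i)<\dim V_{\Delta_j}(\vec r)\text{ for some }z\in\Theta\,\}$.
\end{algorithmic}
\end{algorithm}

\section{Decoding Performance}
\label{sec:performance}

Write $\vec r=\ev(f)+\vec e$.
It remains to show that random errors are rarely special.
Throughout this section, we fix a partition of the positions into at most $3/\delta$ \emph{blocks}, each of size at most $\delta n$.

\subsection{Uniform Error Values}

We use the following standard concentration inequality \cite{McD89}.
Suppose that a vector with $n$ independent entries lies in a given set with probability at least $1/2$.
Then its Hamming distance to that set exceeds $\delta n$ with probability at most $2e^{-\delta^2n/2}$.

\begin{proposition}
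\label{prop:uniform}
Let $\Errs$ be a set of at most $n-m-0.9\,\eps n$ positions.
Let the $e_i$ with $i\in\Errs$ be independent and uniform in $\F^*$, and let the other $e_i$ be zero.
Except with probability at most $(16J/\delta)e^{-\delta^2n/2}$, Algorithm~\ref{alg:select} with $\Theta=\{1\}$ returns a set $X$ with $|X|>m$ and $X\cap\Errs=\emptyset$.
\end{proposition}
\begin{IEEEproof}
By Lemma~\ref{lem:symmetry}, the dimensions computed by the algorithm do not depend on $f$.
We may therefore assume that $f=0$ and $\vec r=\vec e$.
We first show that the space $U$ at a plateau is almost always spanned by homogeneous polynomials.

Let $\bar u_h$ be a median of $u_h(\vec e)$.
Call a word $\vec w$ \emph{typical} if
\[
  \bar u_h\le u_{h+1}(\vec w)\quad\text{and}\quad u_h(\vec w)\le\bar u_{h+1}\qquad\text{for all }0\le h<J.
\]
By Lemma~\ref{lem:stable}, the first inequality holds within distance $\delta n$ of the set $\{u_h\ge\bar u_h\}$.
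Likewise, the second holds within distance $\delta n$ of the set $\{u_{h+1}\le\bar u_{h+1}\}$.
So $\vec e$ is typical except with probability at most $4Je^{-\delta^2n/2}$.

Let $\lambda$ generate $\F^*$.
Pass from $\vec e$ to $\lambda\vec e$ by multiplying one block at a time by $\lambda$.
This gives a chain of at most $4/\delta$ words, each with the same distribution as $\vec e$.
Except with the probability in the statement, all of them are typical, and we assume this from now on.

Let $j$ be the plateau chosen by the algorithm, and put $U=U_j(\vec e)$ and $u=\dim_FU$.
Every typical $\vec w$ satisfies
\[
  u=u_{j-2}(\vec e)\le\bar u_{j-1}\le u_j(\vec w)\le u_{j+1}(\vec w)\le\bar u_{j+2}\le u_{j+3}(\vec e)=u .
\]
For consecutive words $\vec w,\vec w'$ of the chain, Lemma~\ref{lem:stable} then gives $U_j(\vec w)\subseteq U_{j+1}(\vec w')=U_j(\vec w')$, and both sides have dimension $u$.
Hence $U_j(\lambda\vec e)=U$.
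By Lemma~\ref{lem:symmetry}, $U$ is invariant under $Q(Y)\mapsto Q(Y/\lambda)$.
This map multiplies homogeneous polynomials of degree $a$ by $\lambda^{-a}$.
By \eqref{eqn:field} these scalars are distinct for $0\le a\le\ell$.
So $U$, and with it $U\cap\Pol_i$, is the direct sum of its homogeneous parts.

The number $\kappa_i^U(z)$ is the rank of the $\F$-linear map
\begin{equation}
\label{eqn:localmap}
  (U\cap\Pol_i)/T_i^{M\ell}(U\cap\Pol_i)\longrightarrow(\OO_i/T_i^{M\ell}\OO_i)[Z],\qquad Q\longmapsto Q(S_{i,z}(Z)).
\end{equation}
Split both sides by degree.
If $Q$ is homogeneous of degree $a$, then $Q(S_{i,z}(Z))$ is homogeneous of degree $a$ in $z$ and $Z$ together.
So the matrix of the map is block triangular, with blocks $z^{a-a'}A_{a,a'}$ for $a'\le a$, where $A_{a,a'}$ does not depend on $z$.
For $z\ne0$, scaling rows and columns turns it into the matrix for $z=1$.
For $z=0$ only the diagonal blocks remain, and this cannot increase the rank.
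Therefore
\[
  \kappa_i^U(0)\le\kappa_i^U(1)=\kappa_i^U(z)\qquad\text{for all }z\in\F^* .
\]
Thus only the symbol $0$ can be special, and it is special exactly when $\kappa_i^U(0)<\kappa_i^U(1)$.
By \eqref{eqn:test}, $X$ is the set of all positions in which $r_i$ is special, and it is disjoint from $\Errs$.
Proposition~\ref{prop:special} gives $|X|>m$.
\end{IEEEproof}

In the next theorem, bases of the Riemann--Roch spaces involved and their truncated expansions at the $P_i$ are regarded as precomputed.
They depend only on the code and on $\eps$.
Their size is polynomial in $n$ and $|\F|$, and they can be obtained by standard methods \cite{Hes02}.

\begin{theorem}
\label{thm:general}
For every sufficiently small $\eps>0$ there are $c,n_0>0$ with the following property.
Consider any AG code over a finite field $\F$, of length $n\ge n_0$, genus $g\le e^{-3/\eps}n$ and designed distance $\dG$.
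It has a deterministic decoder which uses $O_\eps(|\F|^3n^4)$ field operations and performs as follows.
For every codeword and every set of at most $\dG-\eps n$ error positions, if the error values are independent and uniform in $\F^*$, then the decoder returns the sent codeword with probability at least $1-e^{-cn}$.
\end{theorem}
\begin{IEEEproof}
Let the code be $\ev(\LL(G))$ with $\deg G=m$, and take $\Pinf=P_n$.
The divisor $(m+g)\Pinf-G$ has degree $g$.
So there is a non-zero $h\in F$ for which $\Div(h)+(m+g)\Pinf-G$ is effective.
Then $h\LL(G)\subseteq\LL((m+g)\Pinf)$, and $h$ is a unit at all but at most $g$ of $P_1,\dots,P_{n-1}$.
Discard these exceptional positions, the position $n$, and the positions in the support of $B$.
At most $5g+1$ positions are lost.
Multiply each remaining $r_i$ by $h(P_i)$; the error values remain independent and uniform in $\F^*$.

The new word has length at least $n/2$.
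It agrees with $hf$ in at least $m+\eps n-5g-1\ge(m+g)+0.9\,\eps n$ positions.
So (A1)--(A3) hold, with $m+g$ in place of $m$.
By Proposition~\ref{prop:uniform}, Algorithm~\ref{alg:select} returns more than $m+g$ positions, all of them free of errors, except with exponentially small probability.
These positions determine $hf$, and hence $f$, by a linear system.

In total we treat $O_\eps(n)$ linear systems.
Each has $O_\eps(Mn)$ unknowns and equations, and $M\le J|\F|$.
\end{IEEEproof}

The tower of Garcia and Stichtenoth \cite{GS96} over $\F_{q^2}$ has, at level $i$, genus at most $q^{i+1}$ and a standard set of $n=(q-1)q^{i+1}$ rational places.

\begin{corollary}
\label{cor:tower}
Fix a sufficiently large field $\F=\F_{q^2}$, and consider AG codes on these places.
A code of length $n$ and dimension $k$ can be decoded in polynomial time from
\[
  n-k-\frac{7n}{\ln|\F|}
\]
errors in arbitrary positions, with independent uniform values in $\F^*$.
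The failure probability is $e^{-\Omega(n)}$.
\end{corollary}
\begin{IEEEproof}
We have $g\le n/(q-1)$ and $\dG\ge n-k-g$.
Apply Theorem~\ref{thm:general} with $\eps=3/\ln(q-1)$.
For large $q$ we have $\eps+1/(q-1)\le7/\ln(q^2)$.
\end{IEEEproof}

\begin{remark}
The loss of order $n/\ln|\F|$ cannot be avoided.
Suppose that a decoder for any code with $|\F|^k$ words succeeds with probability at least $1/2$, for every codeword and every set of $\tau$ error positions.
Counting received words gives $\binom n\tau(|\F|-1)^\tau\le2|\F|^{n-k}$, and hence
\[
  (n-k-\tau)\ln|\F|\ \ge\ \ln\binom n\tau-\frac n{|\F|-1}-\ln2 .
\]
The right-hand side is $\Omega(n)$ when $\tau/n$ is bounded away from $0$ and $1$ and the field is large.
For $\tau=\lfloor n/2\rfloor$ and large $|\F|$ and $n$, it exceeds $n/2$.
Applied to the codes of Corollary~\ref{cor:tower}, this shows that Theorem~\ref{thm:general} becomes false if $e^{-3/\eps}$ is replaced by $e^{-1/(10\eps)}$.
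\end{remark}

\subsection{Other Error Distributions}

When $M=1$ we can do without the symmetry of the error distribution.
Put $L=2b\rho\ell$.

\begin{proposition}
\label{prop:spread}
Suppose that $M=1$ and $|\Theta|=L+1$.
Let $\Errs_0$ and $\Errs_1$ be disjoint sets with at most $n-m-0.9\,\eps n$ positions in total, and let $\vec e$ vanish outside their union.
Let $e_i$ be fixed for $i\in\Errs_0$.
Let the $e_i$ with $i\in\Errs_1$ be independent, each taking no value with probability greater than $\eps/(60L)$.
Then Algorithm~\ref{alg:select} returns a set $X$ with $|X|>m$, and $|X\cap\Errs_1|\le\eps n/30$ except with probability $e^{-\Omega_\eps(n)}$.
\end{proposition}
\begin{IEEEproof}
For any subspace $U$, the entries of a matrix of the map \eqref{eqn:localmap} are polynomials in $z$ of degree at most $\ell$.
Its largest rank for $z\in\F$ is at most $2b\rho$, by Lemma~\ref{lem:local}.
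Every special symbol is a root of a non-zero minor of that size, so each position has at most $L$ special symbols.
Hence $r_i+\Theta$ contains a symbol that is not special.
By \eqref{eqn:test}, $X$ is exactly the set of positions in which $r_i$ is special for $U_j(\vec r)$.
Proposition~\ref{prop:special} gives $|X|>m$.

For a block $I$, let $\vec r^I$ be $\vec r$ with its entries in $I$ replaced by zero.
For $0\le h\le J$, let $N_{I,h}$ be the number of $i\in I\cap\Errs_1$ in which $r_i$ is special for $U_h(\vec r^I)$.
This space does not depend on the errors in $I$.
Given the other errors, $N_{I,h}$ is therefore a sum of at most $\delta n$ independent indicators, each of mean at most $\eps/60$.
By Hoeffding's inequality,
\[
  N_{I,h}\le\frac{\eps|I|}{60}+\frac{\eps\delta n}{180}
\]
holds for all of the boundedly many pairs $(I,h)$, except with probability $e^{-\Omega_\eps(n)}$.
At the plateau $j$ we have $U_j(\vec r^I)=U_j(\vec r)$ for every block, by Lemma~\ref{lem:plateau}.
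Thus $|X\cap\Errs_1|=\sum_IN_{I,j}\le\eps n/30$.
\end{IEEEproof}

\section{Fast Decoding of One-point Hermitian Codes}
\label{sec:fast}

We now consider one-point Hermitian codes, with $q$ so large that (A1) holds, $M=1$ and $q\ge2\ell$.
Assumption (A2) holds automatically.
All implied constants may depend on $\eps$.

\subsection{Module Minimisation}

Consider an $\F[x]$-linear map
\[
  \F[x]^v\longrightarrow\bigoplus_h\F[x]/(x-\alpha_h)^{n_h},\qquad N=\sum_hn_h\ge v,
\]
given by the images of the unit vectors; the $\alpha_h\in\F$ need not be distinct.
Jeannerod, Neiger, Schost and Villard \cite{JNSV16} compute a basis of its kernel in shifted Popov form, for any shift, deterministically in $\Oapp(v^{\omega-1}N)$ operations.

We need weighted degrees of the form $\max_h(q\deg a_h+w_h)$, with integers $w_h\ge0$.
By \cite[Section III-A]{NB15}, these are handled by using the shift $(\lfloor w_h/q\rfloor)_h$ and sorting the columns by $w_h \bmod q$.
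The resulting basis has distinct leading positions for the weighted degree.
Hence the weighted degree of an $\F[x]$-combination of the basis vectors is the largest weighted degree of its summands.
We call such a basis \emph{reduced}.
For $v=O(q)$ and $N=O(n)$, it is found in $\Oapp(n^{(2+\omega)/3})$ operations.

\subsection{Testing All Positions}

A single reduced basis is enough for all the tests in Algorithm~\ref{alg:select}.

\begin{proposition}
\label{prop:fast}
If $|\Theta|=O(1)$, then Algorithm~\ref{alg:select} can be carried out in $\Oapp(n^{(2+\omega)/3})$ field operations.
\end{proposition}
\begin{IEEEproof}
We begin with local expansions.
At $P_i=(\alpha,\eta)$, the curve equation gives $y\equiv\eta+\alpha^qT_i \bmod T_i^q$.
A function $\sum_{h<q}a_h(x)y^h$ of pole order $O(n)$ can be expanded modulo $T_i^{2\ell}$ at all the $P_i$ in $\Oapp(n)$ operations, as follows.
First reduce each $a_h$ modulo all the polynomials $(x-\alpha)^{2\ell}$.
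Then, for each $\alpha$, use fast multipoint evaluation in $y$ over the ring $\F[x]/(x-\alpha)^{2\ell}$.

The polynomials in $\Pol$ with coefficients in $\F[x,y]$ form a free $\F[x]$-module, with basis $y^h\mu$ for $0\le h<q$ and $\mu\in\Mon$.
The conditions $Q\in\Pol_i(r_i)$ define the kernel of a map of the above kind, with $v=q\rho$ and $N=n\rho\ell$.
Writing down this map costs $O(qn)$ operations.
Give $y^h\mu$ the weight $h(q+1)+\deg G_\mu$.
Since $G_\mu$ is a multiple of $\Pinf$, the space $V_\Delta(\vec r)$ consists of the kernel elements of weighted degree at most $\Delta$.
Compute a reduced basis $Q_1,\dots,Q_v$ of the kernel, with weighted degrees $d_1,\dots,d_v$.
The polynomials $x^aQ_h$ with $qa+d_h\le\Delta$ then form an $\F$-basis of $V_\Delta(\vec r)$.
This gives all the numbers $s_j(\vec r)$, and hence the plateau $j$.

Let $U=U_j(\vec r)$.
By Lemmas~\ref{lem:RR} and~\ref{lem:plateau}, the $Q_h$ with $d_h\le\Delta_j$ generate $U\cap\Pol_i(r_i)$ over $\OO_i$, for every $i$.
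Expand these $O(q)$ polynomials modulo $T_i^{2\ell}$ at all places, in $\Oapp(qn)$ operations.
Because $T_i^\ell\Pol_i\subseteq\Pol_i(r_i)$, we have
\[
  T_i^\ell(U\cap\Pol_i)=\bigl(U\cap\Pol_i(r_i)\bigr)\cap T_i^\ell\Pol_i .
\]
So the expansions determine the image of $U\cap\Pol_i$ in $\Pol_i/T_i^\ell\Pol_i$.
It is found by linear algebra on $O(q)$ vectors of bounded length, in $O(q)$ operations for each $i$.
Each $\kappa_i^U(z)$ is then the rank of a matrix of bounded size, and \eqref{eqn:test} gives $X$.
Everything other than the reduced basis has cost $\Oapp(qn)=\Oapp(n^{4/3})$.
\end{IEEEproof}

\subsection{Recovering the Message}

\begin{theorem}
\label{thm:hermitian}
For every $\eps>0$ there are $\beta,c,q_0>0$ with the following property.
Consider a one-point Hermitian code with $q\ge q_0$, and integers $\tau_0,\tau_1\ge0$ with
\[
  3\tau_0+\tau_1\le\dG-\eps n .
\]
Fix a codeword, at most $\tau_0$ errors with arbitrary positions and values, and at most $\tau_1$ further positions.
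Let the errors in the latter positions be independent, each taking no value with probability greater than $\beta$.
There is a deterministic decoder which, given $\tau_0$ and the received word, returns the sent codeword with probability at least $1-e^{-cn}$.
It uses $\Oapp(n^{(2+\omega)/3})$ field operations, where the implied constant depends on $\eps$.
\end{theorem}
\begin{IEEEproof}
We may assume that $\eps$ is small.
Put
\[
  \beta=\frac{\eps}{60L},\qquad m_1=m+2\tau_0+\lfloor\eps n/10\rfloor,\qquad \tau=\tau_0+\lfloor\eps n/30\rfloor .
\]
The message $f$ lies in $\LL(m_1\Pinf)$, and $n-\tau_0-\tau_1\ge m_1+0.9\,\eps n$.
So Propositions~\ref{prop:spread} and~\ref{prop:fast} apply with $m_1$ in place of $m$.
Except with exponentially small probability, we obtain a set $X$ that contains at most $\tau$ errors.
For large $q$ its size satisfies $|X|>m_1\ge m+2\tau+g$.

We finish with the classical key equation.
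Consider the $\F[x]$-module of pairs $(\Lambda,\Psi)\in\F[x,y]^2$ with $\Lambda(P_i)r_i=\Psi(P_i)$ for all $i\in X$.
A reduced basis gives a non-zero pair that minimises $\max\{\ord\Lambda+m,\ord\Psi\}$.
The minimum is at most $m+\tau+g$, because some non-zero function in $\LL((\tau+g)\Pinf)$ vanishes at the errors in $X$.
The function $\Lambda f-\Psi$ has at least $|X|-\tau>m+\tau+g$ zeros.
Hence $\Psi=\Lambda f$, and $\Lambda\ne0$.

It follows that $\Lambda$ vanishes at every error in $X$.
Remove its at most $\tau+g$ zeros from $X$.
More than $m$ positions remain, and all are free of errors.
Repeat the minimisation on these positions.
Now $(1,f)$ belongs to the module, so the minimum is at most $m$.
The same count of zeros shows that the minimal pair is a non-zero scalar multiple of $(1,f)$.
\end{IEEEproof}

For Hermitian codes $g=o(n)$, so $\dG=n-k-o(n)$.
With $\tau_0=0$, the theorem thus gives sub-quadratic decoding on the $q^2$-ary symmetric channel, as $q\to\infty$, at every fixed rate $R$ and every fixed error probability less than $1-R$.
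This is the limit set by the capacity of the channel.

\section{Conclusion}

Long AG codes of small relative genus can be decoded in polynomial time from nearly $\dG$ random errors, in every characteristic and with a proven bound on the failure probability.
For one-point Hermitian codes this needs three module minimisations, and the exponent of $n$ is the same as for the decoders of \cite{NB15}.

The results are asymptotic.
Our bound on the number $\rho$ of monomials is doubly exponential in $1/\eps$, and it enters the running time, the required length and the exponent of the failure probability.
The decoder is therefore not practical as it stands.
It also does not list decode from worst-case errors: Proposition~\ref{prop:special} still holds for them, but erroneous symbols may then be special as well.

\appendices

\section{Poles of Derivatives}
\label{app:poles}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:poles}]
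Let $P$ be any place, with valuation $v$ and local parameter $T$, and let $w$ be the coefficient of $P$ in $B$.
Let $\partial^{(i)}$ be the Hasse derivatives with respect to $T$.
They preserve the valuation ring of $P$, and $v(T^i\partial^{(i)}h)\ge v(h)$ for all $h\in F$.
The chain rule is the identity of power series
\[
  \sum_{i\ge0}\varphi_iz^i=\sum_{j\ge0}\psi_j\Bigl(\sum_{a\ge1}\xi_az^a\Bigr)^j,
\]
where $\varphi_i=\partial^{(i)}f$, $\xi_a=\partial^{(a)}x$ and $\psi_j=D^{(j)}f$.
We use it in this form for $P\ne\Pinf$, and put $m_P=0$.
For $P=\Pinf$ we replace $z$ by $Tz$, and put $m_P=m$.
The identity then holds with $\varphi_i=T^i\partial^{(i)}f$, $\xi_a=T^a\partial^{(a)}x/x$ and $\psi_j=x^jD^{(j)}f$.
In both cases
\[
  v(\varphi_i)\ge-m_P,\qquad v(\xi_a)\ge0,\qquad v(\xi_1)=w,\qquad v(D^{(j)}f)\ge v(\psi_j).
\]
It suffices to show that $v(\psi_i)\ge-m_P-(2i-1)w$ for $i\ge1$, and we use induction on $i$.
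Comparing coefficients of $z^i$ gives
\[
  \psi_i\xi_1^i=\varphi_i-\sum_{1\le j<i}\psi_j\sum_{a_1+\dots+a_j=i}\xi_{a_1}\cdots\xi_{a_j}.
\]
In each product, at least $2j-i$ of the indices equal $1$.
By the induction hypothesis, every term on the right has valuation at least $-m_P-(i-1)w$.
Dividing by $\xi_1^i$ completes the induction.
\end{IEEEproof}

\section{Counting Monomials}
\label{app:monomials}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:monomials}]
Replace each factor $Y_i$ of a monomial $\mu$ by a part $i+1$.
This identifies $\mu$ with a partition of $|\mu|=\deg\mu+\wt\mu$ into $\deg\mu$ parts.
For $t>0$, put
\[
  \Pi(t)=\sum_\mu e^{-|\mu|/t}=\prod_{i\ge1}\frac1{1-e^{-i/t}},
  \qquad\text{so that}\qquad
  \ln\Pi(t)=\sum_{h\ge1}\frac1{h(e^{h/t}-1)}\le\frac{\pi^2t}6 .
\]
Let $\theta=e^{-1/b}$ and $\Phi(\ell,W)=|\Mon(\ell,W)|\,\theta^{\ell+W}$.
Since $|\Mon(\ell,W)|\le\theta^{-(\ell+W)/2}\,\Pi(2b)$, we have
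\[
  \Phi(\ell,W)\le\exp\Bigl(\frac{\pi^2b}3-\frac{\ell+W}{2b}\Bigr).
\]
For $\ell+W>7b^2$ this is less than $\Phi(0,0)=1$.
So $\Phi$ attains its maximum at some pair $(\ell,W)$ with $\ell+W\le7b^2$, and we choose this pair.

By maximality, $|\Mon(\ell-i,W)|\le\theta^i|\Mon(\ell,W)|$.
Therefore
\[
  \sum_{\mu\in\Mon(\ell,W)}(\ell-\deg\mu)=\sum_{i=1}^{\ell}|\Mon(\ell-i,W)|\le\frac\theta{1-\theta}\,|\Mon(\ell,W)|\le b\,|\Mon(\ell,W)| .
\]
The same argument bounds the sum of $W-\wt\mu$.

It remains to bound $\ell$ from below.
The monomials with $|\mu|>8b^2$ contribute at most $\theta^{4b^2}\Pi(2b)\le1/2$ to $\Pi(b)$, and $\Pi(b)\ge1$.
The other monomials fall into at most $81b^4$ classes according to degree and weight.
Each class contributes at most $\Phi(\ell,W)$.
Using the generating function for partitions with at most $\ell$ parts, we get
\[
  \frac{\Pi(b)}{162b^4}\le\Phi(\ell,W)\le\sum_{\deg\mu\le\ell}\theta^{|\mu|}=\prod_{i=1}^{\ell}\frac1{1-\theta^i}.
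\]
It follows that
\[
  \frac1{162b^4}\le\prod_{i>\ell}(1-\theta^i)\le\exp\Bigl(-\frac{\theta^{\ell+1}}{1-\theta}\Bigr)\le\exp(-b\,\theta^{\ell+1}).
\]
Taking logarithms twice gives $\ell+1\ge b\ln\bigl(b/\ln(162b^4)\bigr)$.
\end{IEEEproof}

\end{document}
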